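# Sharp Detectability Limits for Intermittent Faults with Known or Unknown Characteristics in Stationary Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A monitor for intermittent faults (IFs) must raise its alarm before each fault disappears and clear it before the next one appears. Existing conditions say when a particular control chart does so. This paper determines when any causal monitor can.

The faults are additive biases. The noise is a known stationary Gaussian process of fixed dimension, with summable autocovariances and a positive definite spectrum. Prior knowledge is an arbitrary list of fault vectors, bounded away from zero, with lower bounds on their active and inactive durations. If these bounds are $n^{o(1)}$ on a record of length $n$, detection of all faults obeys a zero–one law with threshold $d^2=8\log n$, where $d$ is a distance between fault histories. For white noise, and asymptotically for long durations, $d$ is given by a formula involving only two faults.

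It follows that, for long durations with common known bounds, the moving average $T^2$ chart is first-order optimal among all monitors. For short durations in autoregressive noise, the condition for the optimally weighted chart can exceed the limit by an arbitrarily large factor. When durations are long but neither they nor the magnitudes are known, the required fault energy is multiplied by exactly $\kappa=1.71995\ldots$, and a closed-form chart attains this constant. Finally, in the guaranteed detectability framework, which needs no Gaussianity, a bank of symmetrically weighted charts handles unknown characteristics at twice the magnitude required by a tuned chart. In that framework the factor two cannot be improved in general.

## 1. Introduction

Intermittent faults appear, last for a limited time and disappear without intervention. They often precede permanent failures and have become an established topic in process monitoring [3]. Their detection differs from classical change detection because the alarm must follow the fault in both directions [2,4].

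Zhao et al. [1] studied this task for autocorrelated stationary data. They used a weighted moving average (WMA) $T^2$ chart with window length $W$, covariance $\tilde S_W$ and control limit $\delta^2$. Suppose that the $q$th fault has vector $\theta_q$, active duration $\tau^o_q$ and neighbouring inactive durations $\tau^r_{q-1},\tau^r_q$. For $W\le\min\{\tau^r_{q-1},\tau^o_q,\tau^r_q\}$, they proved that the chart is guaranteed to detect it if and only if

$$|\tilde S_W^{-1/2}\theta_q|>2\delta. \tag{1}$$

Maximizing the left side over the weights gives their optimally weighted moving average (OWMA) chart. A companion paper [2] combines several window lengths for independent data. Both designs use the fault parameters or lower bounds on them, and [1] lists faults with unknown characteristics as a problem for further study.

Other work treats related questions. Quantitative detectability of specified faults in linear Gaussian models is studied in [5,6]. Transient change detection [7,8] optimizes a single stopping time and does not require the alarm to be cleared. Baron and Malov [9] control false alarms and false readjustments over repeated changes between two known distributions. Gafni et al. [10] bound the regret of tracking a mean through multiple changes. Sharp results for retrospective change-point detection [11–13] use data from both sides of each change.

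Two questions remain. Does (1) describe a limit of the problem, or only of moving averages? And what can be detected when no fault characteristics are available to choose the window? The second question has a difficulty peculiar to IFs: a strong fault that has just ended resembles a weaker fault that is still active, and the two call for opposite decisions.

The contributions of this paper are as follows. Items 1)–4) hold under Assumption 1 below, and their thresholds require duration bounds of size $n^{o(1)}$.

1) A zero–one law is proved for all causal monitors and arbitrary catalogues of faults (Theorem 1).

2) Its index is reduced to a two-fault formula, exactly for white noise and asymptotically for long durations (Theorem 2).

3) With common known duration bounds, (1) is shown to be the true first-order limit for long windows. It can be far from the limit for short ones (Corollary 1 and Proposition 1).

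4) For long durations with unknown characteristics, the trade-off between active and inactive durations is determined (Theorem 3). In the symmetric case, the constant $2$ in (1) becomes $2\sqrt\kappa=2.6229\ldots$, and an explicit chart attains it (Theorem 4).

5) Without Gaussianity or asymptotics, a veto rule for a bank of symmetric WMA charts is shown to work with the constant $4$, provided the noise stays within the control limits. This constant is sharp in that setting (Theorem 5).

Several tools are borrowed. Minimum distance analysis of sequence detection goes back to Forney [14], and the monitor in Theorem 1 is a minimum distance rule in the spirit of Yatracos [15]. The scale $8\log n$ is familiar from exact support recovery [16]. The efficiency of equal weights on long windows is classical [17], and checking a long window against shorter ones is Lepskii's idea [18]. To our knowledge, the reductions to boundedly many faults and to two faults are new, as are the resulting limits for IFs.

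Section 2 introduces the model, and Section 3 proves the zero–one law. Section 4 evaluates the limit. Section 5 removes Gaussianity, Section 6 gives numerical values, and Section 7 concludes.

**Notation:** $|\cdot|$ is the Euclidean norm of a vector or the size of a set. Intervals consist of integers, and $1_I$ is the indicator of $I$. For sequences, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the $\ell^2$ norm and inner product. For matrices and operators, $\|\cdot\|$ is the operator norm. The *energy* of $u$ on $I$ is $\|u1_I\|^2$. We write $x_+=\max\{x,0\}$, and $Q$ is the standard normal upper tail.

## 2. Methodology

### 2.1. Preliminaries

After the nominal mean is subtracted, the observations are $X_k=s_k+Z_k\in\mathbb R^p$, $k\in\mathbb Z$. Here $s$ is the fault signal. Monitoring takes place at times $1,\dots,n$, and earlier data are fault-free. The following assumption is in force until the end of Section 4.

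**Assumption 1.** The noise $Z$ is a centered stationary Gaussian process whose law is known and does not depend on $n$. Its autocovariances $R_l=\operatorname{Cov}(Z_k,Z_{k-l})$ satisfy $\sum_l\|R_l\|<\infty$. For some $0<\lambda\le\Lambda$ and all $\omega$,

$$\lambda I\preceq\sum_lR_le^{-il\omega}\preceq\Lambda I.$$

We choose coordinates in which $\sum_lR_l=I$, so that $\lambda\le1\le\Lambda$. Thus $|\theta|$ is the Mahalanobis norm for the long-run covariance.

The *history* of a signal at time $k$ is $s^{(k)}(t)=s_{k-t}$, indexed by the *age* $t\ge0$. Let $\Gamma$ be the covariance operator of $Z^{(k)}$ on $\ell^2$. It satisfies $\lambda I\preceq\Gamma\preceq\Lambda I$. Put

$$\sigma(v)^2=\langle v,\Gamma v\rangle,\qquad \|u\|_*^2=\langle u,\Gamma^{-1}u\rangle .$$

We shall use the Cauchy–Schwarz and Chernoff inequalities

$$\langle v,u\rangle\le\sigma(v)\|u\|_*,\qquad \mathbb P(\chi^2_j\ge t)\le\epsilon^{-j/2}e^{-(1-\epsilon)t/2}\quad(0<\epsilon<1). \tag{2}$$

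Call a sequence $w$ *$h$-flat* if it is a sum of at most six constant pieces on disjoint finite intervals and $\max_t|w(t)|\le2\|w\|/\sqrt h$.

**Lemma 1.** There is a function $\rho$, with $\rho(h)\to0$ as $h\to\infty$, such that every $h$-flat $w$ satisfies

$$\sigma(w)^2\le(1+\rho(h))\|w\|^2,\qquad \|w\|_*^2\le(1+\rho(h)/\lambda)\|w\|^2 .$$

**Proof.** Extend $w$ by zero to negative ages. Then

$$(\Gamma w-w)(t)=\sum_lR_l\,(w(t+l)-w(t)).$$

A shift by $l$ changes each piece at no more than $2|l|$ ages. Hence $\|\Gamma w-w\|\le\rho(h)\|w\|$, where

$$\rho(h)=\sum_l\|R_l\|\min\{2,\,12\sqrt{2|l|/h}\}.$$

This tends to zero by dominated convergence, which gives the first bound. The second follows from $\|w\|_*^2=\|w\|^2+\langle\Gamma^{-1}w,w-\Gamma w\rangle$. ∎

### 2.2. Fault catalogues and the detectability index

As in [1], a *train* of IFs is a sum

$$s=\sum_q\theta_q1_{[\mu_q,\nu_q)},\qquad 1\le\mu_1<\nu_1<\mu_2<\cdots,\quad\theta_q\ne0,$$

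which we take to be finite. Its durations are $\tau^o_q=\nu_q-\mu_q$ and $\tau^r_q=\mu_{q+1}-\nu_q$. Inactive periods are also called *gaps*. The gaps before the first fault and after the last are infinite.

**Definition 1.** A *catalogue* $\mathcal C$ is a nonempty set of entries $(\theta,a,b)$, with $\theta\in\mathbb R^p$ and positive integers $a,b$, such that $\inf|\theta|>0$ and $\overline W=\sup\max\{a,b\}<\infty$. We put $\underline W=\inf\min\{a,b\}$. A *$\mathcal C$-train* is a train in which each fault has an entry $(\theta_q,a_q,b_q)\in\mathcal C$ with

$$\tau^o_q\ge a_q,\qquad\min\{\tau^r_{q-1},\tau^r_q\}\ge b_q. \tag{3}$$

A catalogue may be infinite, and different faults may use different entries. Actual durations and magnitudes need not be bounded above.

Consider finitely supported sequences on the ages $t\ge0$ that alternate between faults and gaps. Require each fault to have an entry $(\theta,a,b)$ such that its value is $\theta$, its length is at least $a$, and each adjacent gap has length at least $b$. Let $\mathcal S_1$ consist of those sequences that begin with a fault at age $0$. Let $\mathcal S_0$ consist of those that begin with a gap, including the zero sequence. The *detectability index* is

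$$d=d(\mathcal C)=\inf\{\|x-y\|_*:\ x\in\mathcal S_1,\ y\in\mathcal S_0\}. \tag{4}$$

It is positive because $|x(0)-y(0)|\ge\inf|\theta|$.

## 3. Detectability analysis

### 3.1. Detectability by an arbitrary monitor

A *monitor* is a sequence of decisions $D_k\in\{0,1\}$, where $D_k$ depends on $(X_j)_{j\le k}$ and possibly on independent randomization. The value $1$ means that the alarm is on. The following requirements apply only at times in $[1,n]$.

**Definition 2.** A monitor *resolves* a train if $D_{\mu_q-1}=0$ and $D_{\nu_q-1}=1$ for every $q$. It *tracks* a $\mathcal C$-train if it gives no alarm before the first fault and, for every $q$,

$$D_k=1\ \text{ on }[\mu_q+a_q-1,\nu_q),\qquad D_k=0\ \text{ on }[\nu_q+b_q-1,\mu_{q+1}). \tag{5}$$

Resolving is the requirement in Definitions 1–3 of [1] that each transition be recognized before the next. Tracking is stronger, since it also bounds the delays. Whenever tracking demands $D_k=i$, the history $s^{(k)}$ belongs to $\mathcal S_i$.

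**Definition 3.** A sequence of catalogues $\mathcal C_n$ is *detectable* if some sequence of monitors tracks with probability tending to one, uniformly over $\mathcal C_n$-trains. It is *undetectable* if, for every sequence of monitors, there are $\mathcal C_n$-trains that are resolved with probability tending to zero.

### 3.2. Detectability conditions

The histories in (4) contain arbitrarily many unknown faults. In correlated noise, old faults matter because they disturb the prediction of the present noise. The next two lemmas show that a bounded number of faults is enough, uniformly over catalogues. Put

$$e_0=\inf_{\mathcal C}\min\{a,b\}|\theta|^2 .$$

Segments of a history are always listed in order of increasing age.

**Lemma 2.** Let $x,y\in\mathcal S_0\cup\mathcal S_1$. Suppose that $y$ has a gap $G$ of length $g$, followed by a fault $F$ of length $\ell$ and value $\theta$. If $x$ equals a constant $\eta\ne0$ on $G$, then

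$$\|(x-y)1_{G\cup F}\|^2\ge\min\{e_0,\ g|\eta|^2+\ell|\theta-\eta|^2\}\ge e_0/2 .$$

**Proof.** We have $g|\theta|^2\ge e_0$ and $\ell|\theta|^2\ge e_0$. The fault $\eta$ covers the first $j$ ages of $F$, where $0\le j\le\ell$. It is followed by at least $b'$ zeros, where $b'|\eta|^2\ge e_0$.

If $\ell-j\ge b'$, the energy is at least $g|\eta|^2+b'|\theta|^2$. This is at least $2e_0$ by the arithmetic–geometric mean inequality. Otherwise the energy equals

$$g|\eta|^2+j|\theta-\eta|^2+(\ell-j)|\theta|^2\ \ge\ g|\eta|^2+\ell\min\{|\theta-\eta|^2,|\theta|^2\}. \tag{6}$$

This proves the first inequality. Minimizing over $\eta$ gives

$$g|\eta|^2+\ell|\theta-\eta|^2\ge\frac{g\ell}{g+\ell}|\theta|^2\ge\frac{e_0}2,$$

which proves the second. ∎

An operator $P$ has *bandwidth* $m$ if its blocks $P_{t,t'}$ vanish for $|t-t'|>m$. Let $\mathcal W_K$ be the set of sequences that consist of at most $K$ constant pieces on an interval $[0,t)$, with $t\le K\overline W$, and vanish afterwards.

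**Lemma 3.** For each $\epsilon\in(0,1)$ there are an integer $K$ and an operator $P$ of finite bandwidth, depending only on $\epsilon$ and the noise, with the following properties for every catalogue.

(i) For all $x\in\mathcal S_1$ and $y\in\mathcal S_0$, some nonzero $v\in\mathcal W_K\cup P\mathcal W_K$ satisfies $\langle v,x-y\rangle\ge(1-\epsilon)d\,\sigma(v)$.

(ii) Some $x\in\mathcal S_1$ and $y\in\mathcal S_0$, both supported on $[0,K\overline W)$, satisfy $\|x-y\|_*\le(1+\epsilon)d$.

**Proof.** The pairs $(\theta1_{[0,a)},0)$ and $(\theta1_{[0,a+b)},\theta1_{[b,a+b)})$ are allowed in (4). Since $\|u\|_*^2\le\|u\|^2/\lambda$, they show that $e_0\ge\lambda d^2$.

Fix $x\in\mathcal S_1$ and $y\in\mathcal S_0$, and let $u=x-y$. Split the ages into *cells* at every switch of $x$ or $y$ and at every multiple of $\overline W$. Call $t_0$ a *cut* if $x1_{[0,t_0)}\in\mathcal S_1$ and $y1_{[0,t_0)}\in\mathcal S_0$.

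*Step 1: low energy forces a cut.* Suppose that $u$ has energy less than $e_0/2$ on 13 consecutive cells, with union $[t_1,t_2)$. We claim that $[t_1,t_2]$ contains a cut.

If one history has four switches in $[t_1,t_2]$, it has a complete gap followed by a complete fault in $[t_1,t_2)$. By Lemma 2, the other history is not a nonzero constant on this gap. Since faults are separated by gaps, it vanishes somewhere on this gap. A common zero of $x$ and $y$ is a cut.

Otherwise there are at most six switches, which are endpoints of at most 12 cells. A remaining cell has length $\overline W$. Its right endpoint is a cut, because any fault truncated there keeps at least $\overline W$ samples.

*Step 2: construction of $v$.* Summability makes $\Gamma$ a norm limit of banded operators. The same is true of

$$\Gamma^{-1}=\Lambda^{-1}\sum_{j\ge0}(I-\Gamma/\Lambda)^j.$$

For a small $\gamma\in(0,\lambda/2)$, choose $P$ of bandwidth $m$ with $\|P-\Gamma^{-1}\|\le\gamma$. Then $\|P\|\le2/\lambda$. Put $K=\lceil4\Lambda/\gamma\rceil(13+2m)$.

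If $u$ has energy at least $4\Lambda d^2$ on the first $K$ cells, let $v$ be its restriction to them. Then

$$\langle v,u\rangle/\sigma(v)\ge\|v\|/\sqrt\Lambda\ge2d.$$

Otherwise divide these cells into blocks of $13+2m$. One block has energy at most $\gamma d^2<e_0/2$, and its middle 13 cells supply a cut $t_0$. The sequence $w=u1_{[0,t_0)}$ belongs to $\mathcal W_K$, and $\|w\|_*\ge d$ by the definition of a cut.

The cross term $\langle Pw,u-w\rangle$ involves only ages in $[t_0-m,t_0+m)$, which lie in this block. Its modulus is therefore at most $2\gamma d^2/\lambda$. Using $\|w\|^2\le\Lambda\|w\|_*^2$, we obtain

$$\langle Pw,u\rangle\ge(1-\gamma\Lambda-2\gamma/\lambda)\|w\|_*^2,\qquad\sigma(Pw)\le(1+\gamma\Lambda)\|w\|_* .$$

For sufficiently small $\gamma$, the choice $v=Pw$ gives

$$\langle v,u\rangle/\sigma(v)\ge(1-\epsilon/3)\|w\|_* . \tag{7}$$

This proves (i).

For (ii), start with a pair for which $\|u\|_*<(1+\epsilon/3)d$. The first case of Step 2 is excluded by (2). Then (2) and (7) give $\|w\|_*\le(1+\epsilon)d$, so the truncated pair has the required properties. ∎

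**Theorem 1.** Under Assumption 1, for each $\epsilon\in(0,1)$ there is a constant $K_1$, depending only on $\epsilon$ and the noise, such that the following hold for every catalogue and every $n$.

(i) There is a monitor that tracks each $\mathcal C$-train with probability at least

$$1-n(K_1\overline W)^{K_1}e^{-(1-\epsilon)d^2/8}.$$

(ii) For every monitor, some $\mathcal C$-train is resolved with probability at most

$$\exp\Big(-\Big\lfloor\frac n{K_1\overline W}\Big\rfloor\,Q\big((1+\epsilon)d/2\big)\Big).$$

Consequently, a sequence of catalogues with $\log\overline W=o(\log n)$ is

$$\text{detectable if }\ \liminf\frac{d^2}{8\log n}>1,\qquad\text{undetectable if }\ \limsup\frac{d^2}{8\log n}<1. \tag{8}$$

**Proof.** (i) With $K$ and $P$ from Lemma 3, define the seminorm

$$\mathcal N(z)=\sup\{|\langle v,z\rangle|/\sigma(v):\ 0\ne v\in\mathcal W_K\cup P\mathcal W_K\}.$$

It depends on only finitely many ages. Set $D_k=1$ exactly when $X^{(k)}$ is closer to $\mathcal S_1$ than to $\mathcal S_0$ in this seminorm. By Lemma 3(i), the two sets are at least $(1-\epsilon)d$ apart. The monitor therefore tracks whenever $\mathcal N(Z^{(k)})<(1-\epsilon)d/2$ for all $1\le k\le n$.

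The set $\mathcal W_K\cup P\mathcal W_K$ is a union of at most $2(K\overline W+1)^K$ subspaces, each of dimension at most $Kp$. On each subspace, the supremum of $\langle v,Z^{(k)}\rangle^2/\sigma(v)^2$ is chi-squared with at most $Kp$ degrees of freedom. By (2), the failure probability is at most

$$2n(K\overline W+1)^K\epsilon^{-Kp/2}e^{-(1-\epsilon)^3d^2/8}.$$

Replacing $\epsilon$ by $\epsilon/3$ and taking $K_1$ large proves (i).

(ii) Take $x,y$ from Lemma 3(ii). For each time $k_i=i(K+3)\overline W\le n$, $i\ge1$, draw an independent fair bit $\omega_i$. Build a signal as follows.

- If $\omega_i=1$, set $s_{k_i-t}=x(t)$ for $0\le t<K\overline W$.
- If $\omega_i=0$, use $y$ instead, and start a fault of length $\overline W$ at time $k_i+1$. For this fault use the entry of the most recent fault of $y$, or any entry if $y=0$.
- Set $s=0$ elsewhere.

Consecutive blocks are separated by at least $2\overline W$ zeros, so $s$ is a $\mathcal C$-train. Resolving it requires $D_{k_i}=\omega_i$ for every $i$.

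Condition on the earlier bits, the monitor's randomization and the noise up to time $k_i-K\overline W$. The decisions at $k_1,\dots,k_{i-1}$ are then fixed, and $\omega_i$ is still fair. Under either value of $\omega_i$, the next $K\overline W$ observations are Gaussian with the same covariance $\Sigma$, and their means differ by $x-y$.

By the Schur complement formula, $\Sigma^{-1}$ is the leading block of $\Gamma^{-1}$. The conditional probability of error at $k_i$ is thus at least the Bayes error $Q(\|x-y\|_*/2)$. Multiplying the conditional success probabilities bounds the average success probability over the bits. Some train does no better than this average, which proves (ii) for $K_1\ge K+3$.

Finally, (8) follows by taking $\epsilon$ small, since $\overline W=n^{o(1)}$ and $\log Q(t)\sim-t^2/2$. ∎

**Remark 1.** A $T^2$ chart that is to give no false alarm on the whole record uses $\delta^2\sim2\log n$. The threshold (8) then reads $d>2\delta$. It has the form of (1), with the index of one chart replaced by an index of the problem.

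## 4. Determination of the detectability limit

### 4.1. Reduction to two faults

Taking the infimum over pairs of entries $(\theta,a,b),(\eta,a',b')\in\mathcal C$, define

$$\Delta=\inf\min\Big\{a'|\eta|^2,\ \ b|\eta|^2+\max\{a,a'-b\}\,|\theta-\eta|^2\Big\}. \tag{9}$$

The first term compares an active fault $\eta$ with no fault. The second compares it with a fault $\theta$ that began at the same time and has already ended.

**Theorem 2.** For white noise, $d^2=\Delta$. For any noise satisfying Assumption 1, $d^2/\Delta\to1$ as $\underline W\to\infty$, uniformly over catalogues.

**Proof.** Put $\ell_0=\max\{a,a'-b\}$. The two terms in (9) are the values of $\|x-y\|^2$ for the allowed pairs

$$(\eta1_{[0,a')},\,0),\qquad(\eta1_{[0,b+\ell_0)},\,\theta1_{[b,b+\ell_0)}).$$

Both differences are $\underline W$-flat. Hence $d^2\le\Delta$ for white noise, and $d^2\le(1+\rho(\underline W)/\lambda)\Delta$ in general.

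For the converse, equal entries in (9) show that $\Delta\le e_0$. We also have

$$g|\eta|^2+\ell|\theta-\eta|^2\ge\Delta\qquad\text{if }g\ge b,\ \ell\ge a,\ g+\ell\ge a'. \tag{10}$$

Indeed, if $|\theta-\eta|\ge|\eta|$, the left side is at least $a'|\eta|^2$. Otherwise it is at least $b|\eta|^2+(g+\ell-b)|\theta-\eta|^2$, and $g+\ell-b\ge\ell_0$.

Let $x\in\mathcal S_1$ begin with the fault $\eta$ on $[0,M)$, where $M\ge a'$. Let $y\in\mathcal S_0$ have gaps and faults $G_1,F_1,G_2,F_2,\dots$, and put $u=x-y$. There are four possible positions of the age $M-1$.

- It lies in $G_1$. Then $\|u\|^2\ge M|\eta|^2\ge\Delta$.
- It lies in $F_1$. Then Lemma 2 and (10) give $\|u\|^2\ge\Delta$.
- It lies in $G_2$. The energy on $[0,M)$ is then the left side of (10), with $\ell=|F_1|$ and $g=M-\ell$.
- It lies beyond $G_2$. Lemma 2 applies to both $G_1\cup F_1$ and $G_2\cup F_2$, so $\|u\|^2\ge e_0\ge\Delta$.

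This settles white noise.

In each case the bound uses at most six disjoint intervals on which $u$ is constant. Discard those shorter than $h=\sqrt{\underline W}$, and let $w$ be the restriction of $u$ to the rest. Only the two parts of a fault in (6), or the covered part of $G_2$ in the third case, can be this short. Discarding them reduces a coefficient $\ell$ or $g$, which is at least $\underline W$, by at most $2h$. Thus

$$\|w\|^2\ge(1-2/\sqrt{\underline W})\Delta .$$

For $\underline W>4$, the sequence $w$ is nonzero and $h$-flat, and $\langle w,u\rangle=\|w\|^2$. Lemma 1 and (2) give $\|u\|_*^2\ge\|w\|^2/(1+\rho(h))$, which completes the proof. ∎

### 4.2. Faults with known duration bounds

**Corollary 1.** Let $\mathcal C_n=\{(\theta,a,b):\theta\in\Theta\}$, with common bounds $a,b$. Put $W=\min\{a,b\}$ and $f=\inf_\Theta|\theta|$. Suppose that $W\to\infty$ and $\log\max\{a,b\}=o(\log n)$. Then (8) holds with $Wf^2$ in place of $d^2$. Above this threshold, the equally weighted $T^2$ chart of length $W$ tracks with probability tending to one.

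**Proof.** Both terms in (9) are at least $Wf^2$, and $\Delta\le e_0=Wf^2$. Theorems 1 and 2 give the threshold.

Let the chart alarm when the norm of the window mean exceeds $f/2$. By Lemma 1, the noise average has covariance at most $(1+o(1))I/W$. Above the threshold, (2) and a union bound show that its norm stays below $f/2$ throughout the record with probability tending to one. On this event the chart tracks. ∎

For short windows the conclusion can fail. The next example uses unit innovation variance in place of unit long-run variance. The index $d$ is invariant under a change of units.

**Proposition 1.** Let $p=1$ and $Z_k=\phi Z_{k-1}+\varepsilon_k$, with $0\le\phi<1$ and independent standard normal innovations. For $\mathcal C=\{(\theta,W,W):|\theta|\ge f\}$,

$$d^2=f^2\big[1+(W-1)(1-\phi)^2\big].$$

With the true covariance and optimal weights, the squared left side of (1) at $|\theta|=f$ is

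$$d^2_{\rm OWMA}=f^2\big[1-\phi^2+(W-1)(1-\phi)^2\big].$$

For fixed $W$, the ratio $d^2/d^2_{\rm OWMA}$ tends to infinity as $\phi\to1$.

**Proof.** Whitening gives $\|u\|_*^2=\sum_{t\ge0}(u(t)-\phi u(t+1))^2$. This equals

$$(1-\phi)u(0)^2+(1-\phi)^2\sum_{t\ge1}u(t)^2+\phi\sum_{t\ge0}(u(t)-u(t+1))^2 .$$

For an allowed difference $u=x-y$, we have $|u|\ge f$ on $[0,W)$. Consider the first age at which $x$ and $y$ are both zero or both nonzero. Exactly one of them switches there, so $u$ has a jump of size at least $f$. These two facts give the stated lower bound on $d^2$, and $u=f1_{[0,W)}$ attains it.

Let $\Gamma_W$ be the covariance of $W$ consecutive samples. The least variance of a weighted average is $(\mathbf 1^T\Gamma_W^{-1}\mathbf 1)^{-1}$, and here $\mathbf 1^T\Gamma_W^{-1}\mathbf 1=1-\phi^2+(W-1)(1-\phi)^2$. ∎

The gain comes from the jump at the onset of the fault, which a window lying inside the fault does not see.

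### 4.3. Faults with unknown characteristics

We now tell the monitor only a wide range $[W_-,W_+]$ of time scales, with integer endpoints satisfying

$$W_-\to\infty,\qquad W_+/W_-\to\infty,\qquad\log W_+=o(\log n). \tag{11}$$

Let $E_n=8\log n$. For constants $A,B>0$, define

$$\mathcal C_n(A,B)=\{(\theta,a,b):\ W_-\le a,b\le W_+,\ \ a|\theta|^2\ge AE_n,\ \ b|\theta|^2\ge BE_n\}.$$

Direction and magnitude may change freely from one fault to the next. If the entry were fixed and known, Corollary 1 shows that $\min\{A,B\}>1$ would suffice.

Let $r_0=(1+\sqrt5)/2$. For $r>0$, let $z_r>1$ be the positive root of $z^3-z^2=r$, and put

$$\Psi(r)=\begin{cases}1-z_r(2-z_r)^2,&0<r\le r_0,\\[2pt] 2-2/\sqrt{1+r},&r_0\le r\le3,\\[2pt] 1,&r\ge3.\end{cases}$$

**Theorem 3.** Under Assumption 1 and (11), the catalogues $\mathcal C_n(A,B)$ are detectable if $A\Psi(B/A)>1$ and undetectable if $A\Psi(B/A)<1$. For $A=B$, the threshold is

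$$A=\kappa=\frac1{1-z_1(2-z_1)^2}=1.71995\ldots,\qquad z_1=1.46557\ldots \tag{12}$$

**Proof.** By Theorems 1 and 2, it suffices to show that $\Delta/(AE_n)\to\Psi(r)$, where $r=B/A$.

The first term in (9) is at least $AE_n$. If $|\theta-\eta|\ge|\eta|$, the second term is at least the first. Otherwise the second term is nondecreasing in each of $a,b,a'$. Replace them by their lower bounds $AE_n/|\theta|^2$, $BE_n/|\theta|^2$ and $AE_n/|\eta|^2$. Put $z=|\theta|/|\eta|$ and use $|\theta-\eta|\ge|1-1/z|\,|\theta|$. The second term is then at least $AE_n\max\{f_1(z),f_2(z)\}$, where

$$f_1(z)=\frac r{z^2}+\Big(1-\frac1z\Big)^2,\qquad f_2(z)=(z-1)^2+r\Big(\frac2z-1\Big). \tag{13}$$

For each fixed $z>0$, these values of the two terms are attained asymptotically. Take $|\theta|^2=E_n/\sqrt{W_-W_+}$ and $\eta=\theta/z$, and round the required durations upwards. By (11), they lie in $[W_-,W_+]$ for large $n$. Therefore

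$$\frac{\Delta}{AE_n}\to\min\Big\{1,\ \inf_{z>0}\max\{f_1(z),f_2(z)\}\Big\}.$$

Now $f_2-f_1=(z^2-1-r)(1-1/z)^2$, and $f_1$ decreases on $(0,1+r]$. The inner infimum is thus the minimum of $f_2$ over $z\ge\sqrt{1+r}$.

Since $f_2'(z)=2(z^3-z^2-r)/z^2$, the minimizer of $f_2$ on $(0,\infty)$ is $z_r$, with value $1-z_r(2-z_r)^2$. The condition $z_r^2\ge1+r$ is equivalent to $(z_r-1)(z_r^2-z_r-1)\le0$, and hence to $r\le r_0$. For larger $r$, the constrained minimum is

$$f_2(\sqrt{1+r})=2-2/\sqrt{1+r}.$$

This is at most one exactly when $r\le3$. ∎

**Remark 2.** The whole price $\kappa$ is already incurred by two possible faults with the same known direction and magnitude ratio $z_1$. It therefore does not come from searching over many windows. At one end of the trade-off, as $A$ decreases to the tuned value $1$, the inactive durations must become three times as long as a tuned monitor needs.

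### 4.4. A chart that attains the constant

The monitor of Theorem 1 involves an optimization over histories. For $A=B$, a closed-form chart suffices. It accepts a window when its mean is large and its contents are homogeneous.

Put $h=\lfloor W_-/3\rfloor$ and $E=4\kappa\delta^2$. At time $k$, let $\bar X_I$ be the mean of the observations whose ages lie in $I$. Define

$$T_k(W)=\sqrt W\,|\bar X_{[0,W)}|,\qquad H_k(W)=\max\sqrt{\frac{|J||J'|}V}\;|\bar X_J-\bar X_{J'}| .$$

The maximum is over $V\le W$ and intervals $J\subset[0,V)$, with $J'=[0,V)\setminus J$ and $|J|,|J'|\ge h$. Set

$$L_k(W)^2=\big(\sqrt E-T_k(W)\big)_+^2+H_k(W)^2,\qquad D_k=1\iff\min_{W_-\le W\le W_+}L_k(W)<\delta. \tag{14}$$

**Theorem 4.** Suppose that Assumption 1 and (11) hold, and let $\delta^2=(2+\epsilon)\log n$ for a fixed $\epsilon>0$. With probability tending to one, the following holds for all trains simultaneously. Chart (14) gives no alarm before the first fault. It satisfies (5), with $a_q=b_q=W_q$, for every fault that admits an integer $W_q\in[W_-,W_+]$ such that

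$$W_q\le\min\{\tau^r_{q-1},\tau^o_q,\tau^r_q\},\qquad\sqrt{W_q}\,|\theta_q|\ge2\sqrt\kappa\,\delta .$$

No condition is placed on the other faults.

**Proof.** For fixed $k,W,V,J$, the two statistics come from orthonormal scalar weight sequences. Every combination of these sequences with vector coefficients is $h$-flat. By Lemma 1, their $2p$ noise coordinates have covariance at most $(1+o(1))I$.

There are at most $nW_+^4$ choices of $k,W,V,J$. By (2), with probability tending to one, the noise alone gives $T_k(W)^2+H_k(W)^2<\delta^2$ for all $k$ and $W$. Since $T_k(W)$ and $H_k(W)$ are seminorms of the data, on this event

$$|L_k(W)-L^0_k(W)|<\delta, \tag{15}$$

where $L^0$ is computed from $s$ alone.

For $k\in[\mu_q+W_q-1,\nu_q)$ we have $L^0_k(W_q)=0$, so the alarm is on. Before the first fault, $L_k^0(W)=\sqrt E>2\delta$ for every $W$, so it is off.

Now let $k\in[\nu_q+W_q-1,\mu_{q+1})$. The history begins with $g\ge W_q$ zeros, then $\ell\ge W_q$ values $\theta_q$, then at least $W_q$ zeros. By (15), it suffices to show that $L^0_k(W)^2\ge E/\kappa$ for every $W$. Note that $1/\kappa<0.6$. All statistics below are computed from $s$.

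If $W>g+\ell+W_q$, take $V=g+\ell+W_q$ and let $J$ be the fault. Then

$$H_k(W)^2\ge\frac{\ell(g+W_q)}{\ell+g+W_q}|\theta_q|^2\ge\frac23E .$$

Otherwise the window meets no other fault. Let $j$ be its number of faulty ages. If $j=0$, then $L^0_k(W)^2=E$. If $j>0$, we take $V=W$ and an interval $J$ containing all the faulty ages. Write $C$ for the resulting contrast, $T=T_k(W)$ and $\zeta=|J|/|J'|$. Then $T^2=\zeta C^2$.

If $j<h$, take $J=[W-h,W)$. Since $W\ge3h$, we have $\zeta\le1/2$, and

$$L^0_k(W)^2\ge(\sqrt E-T)_+^2+2T^2\ge\tfrac23E .$$

If $j\ge h$, let $J$ be exactly the faulty ages. Since $W-j\ge W_q$,

$$C^2=\frac\zeta{1+\zeta}(W-j)|\theta_q|^2\ge\frac{\zeta E}{1+\zeta}.$$

On this range, $(\sqrt E-\sqrt\zeta\,C)_+^2+C^2$ increases with $C$. Hence

$$\frac{L^0_k(W)^2}E\ge\Big(1-\frac\zeta{\sqrt{1+\zeta}}\Big)_+^2+\frac\zeta{1+\zeta}.$$

For $\zeta\ge r_0$, the last term exceeds $0.6$. For $\zeta<r_0$, the right side equals $z^2-2z+2/z$ with $z=\sqrt{1+\zeta}$. This is $f_2(z)$ in (13) with $r=1$, and its minimum is $1/\kappa$. ∎

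## 5. Guaranteed detectability without the Gaussianity assumption

This section uses the deterministic notion of [1], in which the fault-free fluctuations are assumed to stay within the control limits. It applies to any weakly stationary process and to windows of any length.

Consider a finite bank of charts. Chart $c$ has a window length $W_c$, weights $\pi^c_0,\dots,\pi^c_{W_c-1}$ summing to one, and a norm $|\cdot|_c$. For a WMA $T^2$ chart, $|x|_c=|\tilde S_{W_c}^{-1/2}x|$. The statistic of chart $c$ is $T_c(k)=|\sum_j\pi^c_jX_{k-j}|_c$, and the noise condition is

$$\Big|\sum_j\pi^c_jZ_{k-j}\Big|_c\le\delta\qquad\text{for all }c,k. \tag{16}$$

We assume symmetric weights, $\pi^c_j=\pi^c_{W_c-1-j}$. Equal weights have this property. So do the OWMA weights computed from the true covariances [1, Theorem 4]. Put

$$\Pi_c=\max_{1\le i\le W_c}\Big|\sum_{j<i}\pi^c_j\Big|\ge1 .$$

By symmetry, $\Pi_c$ is also the largest modulus of a tail sum of the weights.

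Chart $c$ *signals* at time $k$ if $T_c(k)>\delta$. It is *vetoed* if some chart $c'$ with $W_{c'}<W_c$ satisfies

$$T_{c'}(k)\le\delta\quad\text{and}\quad\max_{0<t<W_c}T_{c'}(k-t)>(2\Pi_{c'}+1)\delta .$$

The bank alarms when some chart signals and is not vetoed.

**Theorem 5.** Suppose that the weights are symmetric and (16) holds. The bank gives no alarm before the first fault. Whatever the other faults may be, it satisfies (5), with $a_q=b_q=W_c$, for every fault that admits a chart $c$ with

$$W_c\le\min\{\tau^r_{q-1},\tau^o_q,\tau^r_q\},\qquad|\theta_q|_c>4\delta. \tag{17}$$

The constant is sharp. There is a bank for which, if equality is allowed in the last condition, no monitor resolves all trains of such faults for every noise satisfying (16).

**Proof.** Before the first fault, no chart signals.

Let $k\in[\mu_q+W_c-1,\nu_q)$. Chart $c$ signals. On the ages $[0,2W_c)$, the history is $\theta_q1_{[0,M)}$ for some $M\ge W_c$. If a shorter chart has $T_{c'}(k)\le\delta$, then $|\theta_q|_{c'}\le2\delta$. At every lag $t<W_c$, its response to the fault is $\theta_q$ times an initial sum of its weights. Hence $T_{c'}(k-t)\le(2\Pi_{c'}+1)\delta$, and there is no veto.

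Let $k\in[\nu_q+W_c-1,\mu_{q+1})$, and put $g=k-\nu_q+1\ge W_c$. No chart with window length at most $g$ signals. In particular, $T_c(k)\le\delta$. Choose $i$ so that the last $i$ weights of chart $c$ have a sum of modulus $\Pi_c$. At the lag $t=g-W_c+i\in[1,g]$, exactly these weights meet the fault. Therefore

$$T_c(k-t)\ge\Pi_c|\theta_q|_c-\delta>(4\Pi_c-1)\delta\ge(2\Pi_c+1)\delta .$$

Chart $c$ thus vetoes every chart longer than $g$, and the alarm is off.

For sharpness, take $p=1$, a positive integer $w$, and the equally weighted charts of all lengths $W\le4w$, with norms $\sqrt W|x|$. Put $\theta=4\delta/\sqrt w$ and consider the histories

$$x=\tfrac\theta2\,1_{[0,4w)},\qquad y=\theta\,1_{[w,2w)\cup[3w,4w)} .$$

Let the fault of $x$ end after the present sample. Let $y$ continue at the next sample with another fault $\theta$ of length $w$. Every fault satisfies (17) with equality in the last condition, and the two trains require opposite present decisions.

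The difference $u=x-y$ alternates between $\pm\theta/2$ on four blocks of length $w$. Its sum over any $W$ consecutive times has modulus at most

$$\min\{W,w\}\,\theta/2\le2\delta\sqrt W.$$

So both noises $\pm u/2$, extended by zero, satisfy (16). Since $x-u/2=y+u/2$, the two trains can produce identical observations up to the present. ∎

**Remark 3.** Condition (16) restricts each moving average separately. Gaussian noise also satisfies joint bounds on orthogonal contrasts, and chart (14) uses these to reach the smaller constant $2\sqrt\kappa$.

## 6. Numerical illustration

The following values are evaluations of the formulas above, not simulations. The first table gives points on the boundary $A\Psi(B/A)=1$ of Theorem 3. A tuned monitor has threshold $1$ in both rows.

| Ratio $B/A$ | 0.121 | 0.391 | 1 | 2 | 3 |
|---|---|---|---|---|---|
| Active duration factor $A$ | 9.17 | 3.37 | 1.72 | 1.18 | 1 |
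| Inactive duration factor $B$ | 1.11 | 1.32 | 1.72 | 2.37 | 3 |

The second table takes $W=10$ in Proposition 1. It gives the factor by which the squared magnitude required by the OWMA condition exceeds the first-order limit.

| Autocorrelation $\phi$ | 0 | 0.5 | 0.8 | 0.9 | 0.99 |
|---|---|---|---|---|---|
| $d^2/d^2_{\rm OWMA}$ | 1 | 1.08 | 1.89 | 3.89 | 48.1 |

## 7. Conclusion and future perspective

Under Assumption 1 and with duration bounds of size $n^{o(1)}$, one index decides to first order whether any causal monitor can follow every appearance and disappearance of an IF. For long durations, this index is determined by pairs of faults. Moving averages are then optimal when common duration bounds are known, while unknown characteristics cost exactly the factor $\kappa$ in energy. Under the deterministic condition (16), a veto rule removes the need for tuning at a sharp factor of two in magnitude.

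The Gaussian thresholds are asymptotic, and they assume a known noise model and a fixed dimension. No efficient implementation is claimed for the general monitor of Theorem 1. Open problems include growing dimension, duration bounds polynomial in $n$, and closed-loop noise whose spectrum is singular at frequency zero.
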